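# Newton's method for a system of nonnegative quadratic matrix equations in almost matrix multiplication time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimal nonnegative solution of the $n\times n$ system $A_1X^2+B_1Y+C_1=0$, $A_2Y^2+B_2X+C_2=0$. We assume that $A_j,C_j$ are nonnegative, that $-B_j$ is a nonsingular $M$-matrix, and that there is a supersolution with entries in $[1/\kappa,\kappa]$. One Newton step costs $O(n^6)$ operations by elimination. We give a randomized, damped, inexact Newton's iteration which increases monotonically, stays below the minimal solution, and reaches a residual $O(\eta)$ relative to the supersolution in $O(n^\gamma\log^c(\kappa/\eta))$ arithmetic operations in total. Here $\gamma$ is any number above the exponent of matrix multiplication and $c$ is an absolute constant. If the entries of the minimal solution and the row sums of $-B_j^{-1}A_j$ are at least $1/\kappa$, entrywise relative error $\varepsilon$ costs $O(n^\gamma\log^c(\kappa/\varepsilon))$ operations, even if the Jacobian at the solution is singular. This task is at least as hard as multiplying 0–1 matrices.

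## 1. Introduction

We are interested in the cost of solving the system

$$
\begin{cases}
F_1(X,Y)=A_1X^2+B_1Y+C_1=0,\\
F_2(X,Y)=A_2Y^2+B_2X+C_2=0
\end{cases}\tag{1.1}
$$

for $X,Y\in\mathbb R^{n\times n}$, where $A_j,C_j\ge0$ and $-B_j$ is a nonsingular $M$-matrix for $j=1,2$. Put $P_j=-B_j^{-1}A_j\ge0$ and $R_j=-B_j^{-1}C_j\ge0$. For the pair $x=(X,Y)$, the system becomes

$$
x=f(x):=(P_2Y^2+R_2,\;P_1X^2+R_1).\tag{1.2}
$$

Kim, Seo and Kim [9, Theorem 2.3] considered positive or irreducible $A_j$ and assumed a positive *supersolution*, that is, a pair $(U,V)>0$ with $F_j(U,V)\le0$. Their theorem asserts that Newton's iterates increase from zero to the minimal positive solution. It bounds neither the number of steps nor the work. Positivity of the limit has to be read as an extra assumption, as $C_1=C_2=0$ shows.

Monotone convergence is also known for general polynomial systems with nonnegative coefficients [3, 5, 13], and bounds on the number of steps are given in [3, 4, 16]. For (1.1), however, each step is a linear system of order $2n^2$. For a single quadratic matrix equation, the step is a generalized Sylvester equation, which Schur decompositions solve in $O(n^3)$ operations [6]. In (1.1) the corrections are multiplied on the right by two different matrices, and this reduction is lost. See [15] for the difficulty of linear matrix equations with several terms.

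Let $\omega<2.38$ be the exponent of matrix multiplication and let $\gamma>\omega$. Elimination performs one step in $O(n^6)$ operations, or $O(n^{2\gamma})$ with fast products. Conjugate gradients on the normal equations need $O(n^{\gamma+2})$ operations in exact arithmetic. The best bound that we can extract from the literature comes from the nearly linear time $M$-matrix solver of [1, 2]. With auxiliary unknowns, the step has $O(n^3)$ nonzero coefficients, so that solver takes $n^3$ operations up to logarithmic factors.

We lower the exponent to $\gamma$ for the whole computation, with polylogarithmic dependence on the accuracy and on the range of the entries of $(U,V)$ (Theorem 3.1). The iteration is a randomized, damped and inexact form of the one in [9]. It keeps monotonicity and the $M$-matrix property, and it needs no irreducibility. In general it approximates the minimal solution of a slightly damped system. If the minimal solution of (1.1) is positive and the $A_j$ have no zero row, as in the setting of [9], it gives every entry of that solution to a prescribed relative accuracy. The cost then also depends polylogarithmically on the smallest entry of the solution and the smallest row sum of the $P_j$.

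The main tool is a linear solver that never lists the $n^3$ coefficients (Theorem 2.9). The graph of the Newton equation is a union of $O(n)$ dense bipartite graphs, whose weights are diagonal scalings of a few common matrices. We sparsify all these graphs together, using common random samples and accessing the graphs only through matrix products. The delicate part is the skew-symmetric part of the matrix, for which flows must be conserved on clusters that vary from graph to graph.

Several ingredients are borrowed:

- witnesses for matrix products [14], clustering by random shifts [12], and bundles of spanners [10];
- the variance estimate for random circulations on sets of small resistance diameter [8];
- the continuation method for scaling an $M$-matrix [1], and preconditioning with an enlarged symmetric part [11];
- the halving estimate for Newton's method [3, Lemma 5.4], with the choice of comparison vector and the downward rounding of [4, 16].

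The new part is the simultaneous sparsification and the resulting operation count.

Section 2 constructs the linear solver. Section 3 introduces the iteration and proves the main theorem. Section 4 gives two examples.

We use the following notation. The symbols $\le$, $\max$ and $|\cdot|$ are entrywise, and $\preceq$ is the semidefinite order. Pairs of matrices are identified with vectors by stacking columns. We write $\otimes$ for the Kronecker product, $\rho$ for the spectral radius, $\mathbf 1$ for the vector of ones and $\mathbf e_a$ for a coordinate vector. For $L\succeq0$, $L^{+/2}$ is the square root of the pseudoinverse $L^+$. An *operation* is an exact arithmetic operation, a comparison or a random choice. *With high probability* (w.h.p.) means with probability $1-O(n^{-a})$, where $a$ is any constant fixed in advance.

## 2. A fast solver for the Newton equation

This section treats a class of linear systems that contains Newton's step for (1.1).

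**Definition 2.1.** A *$Z$-matrix* is a square matrix with nonpositive off-diagonal entries. It is a *nonsingular $M$-matrix* if it equals $tI-J$ with $J\ge0$ and $\rho(J)<t$. A *Kronecker matrix of width $q$* is a $q\times q$ block matrix whose diagonal blocks vanish and whose other blocks have the form $I_n\otimes A+A'\otimes I_n$. The $n\times n$ factors $A,A'$ are nonnegative and may depend on the block.

**Theorem 2.2.** ([7, Section 2.5]) *For a $Z$-matrix $M$, each of the following is equivalent to being a nonsingular $M$-matrix:*

1. *$M$ is invertible and $M^{-1}\ge0$.*
2. *$Mz>0$ for some $z>0$.*
3. *The spectrum of $M$ lies in the open right half-plane.*

**Theorem 2.3.** ([1, 2]) *Let $M$ be a nonsingular $M$-matrix with $m$ nonzero entries. Let $K\ge2$ bound its order, $\|M\|_\infty$ and $\|M^{-1}\|_\infty$. Given $b$, one can compute $z$ with $\|Mz-b\|_2\le\|b\|_2/K$, with probability at least $1-1/K$, in $O(m\log^{O(1)}K)$ operations.*

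The stated probability follows by repetition, since residuals can be checked. Higher accuracy is obtained by enlarging $K$.

**Theorem 2.4.** ([17, Theorem 1.3]) *Let $Z_e$ be independent Hermitian random matrices of order $N$ with mean zero and $Z_e^2\preceq D_e$ for fixed $D_e$. Put $\sigma^2=\|\sum_eD_e\|_2$. Then*
$$\Pr\Big(\Big\|\sum_eZ_e\Big\|_2\ge t\Big)\le2N\exp\big(-t^2/(8\sigma^2)\big).$$

Fix a small $\delta>0$ and put $p=n^{-\delta}$. In the next three lemmas, $n$ is large and $n^2\le K\le2^n$. A computation is *cheap* if it takes $O(n^{\omega+O(\delta)}\log^{O(1)}K)$ operations, with absolute constants in both exponents. Every fixed power of $\log n$ is $O(n^\delta)$. Only polynomially many random events will occur, so their failure probabilities can be added. In particular, we need no independence between different graphs.

Our graphs are bipartite, with $n$ left and $n$ right vertices, and are identified with their edge sets. For an edge $e=(a,b)$, with $a$ on the left, put $\partial_e=\mathbf e_a-\mathbf e_b$. A *flow* is a real function $g$ on the edges. Its *divergence* is $\partial g=\sum_eg_e\partial_e$, and it is a *circulation* if $\partial g=0$. For weights $w\ge0$ and a flow $g$, set

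$$
L(w)=\sum_ew_e\partial_e\partial_e^T,\qquad
\Omega(g)=\sum_{(a,b)}g_{ab}(\mathbf e_a\mathbf e_b^T-\mathbf e_b\mathbf e_a^T).
$$

Let $L_G$ be the Laplacian $L(w)$ for unit weights on $G$, and let $\|x\|_G=(x^TL_Gx)^{1/2}$.

**Definition 2.5.** A *batch* is a family of $n$ graphs

$$G_j=\big(E\cap(I_j\times I_j')\big)\setminus D_j,\qquad j=1,\dots,n.$$

Here the *pattern* $E\subseteq\{1,\dots,n\}^2$ is common to all $j$, the sets $I_j,I_j'$ are sets of vertices, and $D_j$ is an explicit list of $O(n^{1+5\delta})$ pairs. A flow on the batch has *rank $m$* if it is given on the edges of $G_j$ by a formula

$$g_j(a,b)=\sum_{t=1}^mA^t_{ab}\,y^t_{aj}\,z^t_{bj}.$$

Only ranks $O(\log n)$ will occur. Given numbers $\phi_{bj}$, a *query* returns

$$\sum_{b:\,(a,b)\in G_j}g_j(a,b)\,\phi_{bj}\qquad\text{for all }a,j,$$

or the same with the two sides exchanged. A query is cheap. Indeed, for each $t$ we multiply $A^t$, restricted to $E$, by the matrix with entries $1_{b\in I_j'}z^t_{bj}\phi_{bj}$. We then subtract the terms of the deleted edges one by one and multiply by $1_{a\in I_j}y^t_{aj}$. In particular, divergences and products with $L_{G_j}$ are cheap for all $j$ together.

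A batch remains a batch if we restrict its vertex sets, delete $O(n^{1+5\delta})$ listed edges from each graph, or intersect the pattern with a common set. A *sample* is a set $\Pi\subseteq\{1,\dots,n\}^2$ that contains each pair independently with probability $p$. It is drawn independently of all earlier choices and is used for the whole batch. From now on we describe the work on one graph $G$, with the understanding that it is done for all $n$ graphs together.

**Lemma 2.6.** *For each graph $G$ of a batch, one can cheaply find, w.h.p., a subgraph $H$ with $O(n\log n)$ edges and a partition of the left vertices into $O(\log n)$ classes with the following property. If $G^t$ consists of the edges whose left end is in class $t$, then any two vertices in one component of $G^t$ are at distance $O(\log n)$ in $H$.*

*Proof.* First, given a set of vertices, we can find for every vertex a neighbour in that set, if it has one. Choose random subsets of the set at the rates $1,\frac12,\dots,2^{-\lceil\log_2n\rceil}$, each $O(\log n)$ times. For each subset, query the number of neighbours in it and the sum of their indices. At one of the rates the number equals one with probability bounded below by a constant, and the sum then identifies a neighbour.

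Now let each vertex $v$ draw an independent integer $\theta_v\ge0$ with $\Pr(\theta_v\ge t)=2^{-t}$. W.h.p. $\theta=\max_v\theta_v=O(\log n)$. We grow a forest at the times $0,1,\dots,\theta$. An unreached vertex with a previously reached neighbour attaches itself to such a neighbour. A vertex $v$ that is still unreached at time $\theta-\theta_v$ becomes a root. This takes $\log^{O(1)}n$ queries. The trees have depth at most $\theta$, and the root of a vertex $a$ maximizes $\theta_v-\operatorname{dist}_G(v,a)$ over $v$.

If one maximizer exceeds all other values by at least $3$, then all neighbours of $a$ lie in the tree of $a$. This event has probability at least $1/8$. To see this, note that $\Pr(\theta_v\ge t+3)\ge\frac18\Pr(\theta_v\ge t)$ for every integer $t$. Hence $v$ wins by at least $3$ with at least one eighth of the probability that it is a maximizer, and we sum over $v$.

Let $c_a$ be the number of the root of $a$. All neighbours of $a$ lie in its tree exactly when $\sum_{b:(a,b)\in G}(c_b-c_a)^2=0$, which three queries decide. Repeat the construction $O(\log n)$ times, and put each left vertex in the class of the first round in which it passes this test. W.h.p. every left vertex receives a class. Each component of $G^t$ lies in one tree of round $t$, so the union of the forests serves as $H$. ∎

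**Lemma 2.7.** *For each graph $G$ of a batch, the following can be done cheaply, w.h.p.*

1. *One can list a subgraph $H$ with $O(n^{1+4\delta}\log n)$ edges, called a bundle, such that $G^\circ=G\setminus H$ satisfies*
$$\|L_G^{+/2}\partial_e\|_2^2=O(p^4\log n)\qquad(e\in G^\circ).\tag{2.1}$$
*For a subsequent sample $\Pi$, w.h.p.*
$$\tfrac12L_G\preceq L_H+p^{-1}L_{G^\circ\cap\Pi}\preceq\tfrac32L_G.\tag{2.2}$$
2. *One can list weights $w\ge0$ on $O(n^{1+5\delta})$ edges such that $L_G\preceq L(w)\preceq O(1)L_G$.*

*Proof.* (1) Apply Lemma 2.6 successively $\lceil p^{-4}\rceil$ times, each time deleting the subgraph found, and let $H$ be the union of these subgraphs. The ends of a remaining edge $(a,b)$ are joined by $\lceil p^{-4}\rceil$ edge-disjoint paths of length $O(\log n)$. The Cauchy–Schwarz inequality along these paths gives $(x_a-x_b)^2\le O(p^4\log n)\|x\|_G^2$ for all $x$, which is (2.1).

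Put $z_e=L_G^{+/2}\partial_e$, so that $\sum_ez_ez_e^T\preceq I$. Apply Theorem 2.4 to the matrices $(p^{-1}1_{e\in\Pi}-1)z_ez_e^T$, $e\in G^\circ$. Here $\sigma^2=O(p^2\log n)$, so their sum has norm at most $1/2$ w.h.p. This proves (2.2).

(2) Apply (1) again to $G^\circ\cap\Pi$, and continue in this way. After $k$ rounds the pattern is empty except with probability $n^2p^k$, so a constant number $k$ of rounds suffices. Give the weight $2^kp^{-i}$ to the bundle of round $i=0,\dots,k-1$. By (2.2) and induction, $L_G\preceq L(w)\preceq3^kL_G$. ∎

The next lemma treats the skew-symmetric part.

**Lemma 2.8.** *Let $g$ be a flow of rank one on a batch, with $|g|\le8$. Put $\beta=n^{2\delta}$, and let $\nu$ be a prescribed fixed negative power of $K$. For each graph $G$ one can cheaply list, w.h.p., a flow $\tilde g$ and weights $\tilde w\ge|\tilde g|$ on $O(n^{1+5\delta})$ edges such that $L_G\preceq L(\tilde w)\preceq\beta L_G$ and*

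$$
|x^T\Omega(g-\tilde g)y|\le\beta\|x\|_G\|y\|_G+\nu\|x\|_2\|y\|_2\qquad\text{for all }x,y.\tag{2.3}
$$

*Proof.* We first describe one round, for a flow of rank $O(\log n)$ scaled so that $|g|\le1$.

*Construction.* Remove a bundle $H$ from $G$. Apply Lemma 2.6 to $G^\circ=G\setminus H$ to split it into graphs $G^t$. Find a bundle $H^t$ of each $G^t$, draw a sample $\Pi_1$, and put $N^t=H^t\cup(G^t\cap\Pi_1)$. By (2.2),

$$L_{N^t}\succeq\tfrac p2L_{G^t}.\tag{2.4}$$

In particular, $N^t$ and $G^t$ have the same components.

For a flow $\xi$ on $G^\circ$, let $\xi^t$ be its restriction to $G^t$ and put $\phi^t=L_{N^t}^+\partial\xi^t$. Define $(\mathcal R\xi)_{ab}=\phi^t_a-\phi^t_b$ for $(a,b)\in N^t$, and let $\mathcal R\xi$ vanish on the other edges. Thus $\mathcal R$ replaces each $\xi^t$ by the electrical flow in $N^t$ with the same divergence. By (2.4),

$$
\|\mathcal R\xi\|_2^2=\sum_t(\partial\xi^t)^TL_{N^t}^+\partial\xi^t
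\le\frac2p\sum_t(\partial\xi^t)^TL_{G^t}^+\partial\xi^t\le\frac2p\|\xi\|_2^2.\tag{2.5}
$$

Each column of $\mathcal R$ is an electrical flow of value one between two vertices. Such a flow is acyclic, so all entries of $\mathcal R$ have modulus at most one.

Draw a second sample $\Pi_2$ and set

$$
\xi_e=g_e(1-p^{-1}1_{e\in\Pi_2})\quad(e\in G^\circ),\qquad g'=g-\xi+\mathcal R\xi .
$$

The flow $g'$ is supported on the listed set $\hat H=H\cup\bigcup_tH^t$ and on the graph

$$G'=(G\setminus\hat H)\cap(\Pi_1\cup\Pi_2).$$

The graphs $G'$ form a batch, and on $G'$ we have

$$
g'_{ab}=p^{-1}1_{(a,b)\in\Pi_2}\,g_{ab}+1_{(a,b)\in\Pi_1}\sum_t1_{a\in\text{class }t}\,(\phi_a^t-\phi_b^t).
$$

So the rank increases by only $O(\log n)$. We claim that, w.h.p. and for some constant $C$,

$$
L_{G'}\preceq3pL_G,\qquad |g'|\le Cp^{-1}\log n,\qquad
|x^T\Omega(g-g')y|\le\|x\|_G\|y\|_G\ \text{ for all }x,y.\tag{2.6}
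$$

*Proof of (2.6).* The first bound follows from (2.2), applied to $\Pi_1$ and to $\Pi_2$.

For the other two, condition on all choices made before $\Pi_2$. The $\xi_e$ are independent, with mean zero, $|\xi_e|\le1/p$ and variance at most $1/p$. By (2.5), each entry of $\mathcal R\xi$ is a sum of independent terms of modulus at most $1/p$ and of total variance at most $2/p^2$. The scalar Bernstein inequality gives the second bound.

For the third bound, choose a vertex $c$ in every component of every $G^t$. If $\zeta$ is a circulation on such a component, then

$$
x^T\Omega(\zeta)y=\sum_{(a,b)}\zeta_{ab}\,(x_a+x_b-2x_c)(y_b-y_a).\tag{2.7}
$$

Indeed, the factor of $\zeta_{ab}$ differs from $x_ay_b-x_by_a$ by $\psi_b-\psi_a$, where $\psi_a=(x_a-2x_c)y_a$. These differences sum to zero against a circulation.

For $e\in G^\circ$, let $\zeta^e$ be column $e$ of $I-\mathcal R$. It is a circulation on the component that contains $e$, so the skew-symmetric matrix $\Omega(\zeta^e)$ annihilates $\ker L_G$. Put $Z_e=L_G^{+/2}\Omega(\zeta^e)L_G^{+/2}$. Since $g-g'=\sum_e\xi_e\zeta^e$, it suffices to show that $\|\sum_e\xi_eZ_e\|_2\le1$.

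Take a unit vector $z$ and put $y=L_G^{+/2}z$, so that $\|y\|_G\le1$. Let $\Psi$ be the matrix whose column for $(a,b)\in G^\circ$ is

$$(y_b-y_a)\,L_G^{+/2}(\mathbf e_a+\mathbf e_b-2\mathbf e_c),$$

where $c$ is the chosen vertex of the component containing that edge. By (2.7), $Z_ez=\Psi\zeta^e$. Both $a$ and $b$ are joined to $c$ by paths of length $O(\log n)$ in $G^\circ$. Hence (2.1) and the triangle inequality give $\|\Psi\|_F^2=O(p^4\log^3n)$. With (2.5) we obtain

$$
\sum_e\|Z_ez\|_2^2=\|\Psi(I-\mathcal R)\|_F^2\le\|\Psi\|_F^2\,\|I-\mathcal R\|_2^2=O(p^3\log^3n).
$$

Theorem 2.4 therefore applies to the Hermitian matrices $\sqrt{-1}\,\xi_eZ_e$, with $D_e=p^{-2}Z_e^TZ_e$ and $\sigma^2=O(p\log^3n)$. This proves (2.6).

*Cost of a round.* The divergences $\partial\xi^t$ are obtained by queries. To compute $\phi^t$, apply Lemma 2.7(2) to $N^t\setminus H^t$ and add $L_{H^t}$. This gives a listed Laplacian $\hat L$ with $L_{N^t}\preceq\hat L\preceq O(1)L_{N^t}$, and in particular the components of $N^t$.

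In both Laplacians, add $1$ to the diagonal entry of one chosen vertex per component. They become nonsingular $M$-matrices whose norms and inverse norms are $n^{O(1)}$, and the potential differences do not change. Richardson's iteration preconditioned by the modified $\hat L$ contracts by a constant factor. Each step uses queries, a product with $L_{H^t}$, and Theorem 2.3. After $O(\log K)$ steps the potential differences are known to within any prescribed fixed negative power of $K$. Thus the round is cheap. The computed $g'$ has the support and rank described above, and it satisfies the second bound in (2.6) after increasing $C$.

*Repetition.* List the part of the computed $g'$ on $\hat H$, and apply the next round to its part on $G'$. After a constant number of rounds the pattern is empty w.h.p. Let $\tilde g$ be the sum of the listed parts.

By (2.6), the graph $G^{(i)}$ entering round $i\ge0$ satisfies $L_{G^{(i)}}\preceq(3p)^iL_G$, and its flow is bounded by $m_i=8(Cp^{-1}\log n)^i$. Round $i$ therefore contributes at most

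$$m_i(3p)^i\|x\|_G\|y\|_G=8(3C\log n)^i\|x\|_G\|y\|_G$$

to the left side of (2.3). The errors in the potentials contribute at most $\nu\|x\|_2\|y\|_2$ in total if they are small enough. This proves (2.3).

Likewise, $L(|\tilde g|)\preceq\sum_im_{i+1}(3p)^iL_G\preceq\frac12\beta L_G$ for large $n$. Take $\tilde w=|\tilde g|+w$, with $w$ from Lemma 2.7(2). ∎

**Theorem 2.9.** *Fix $q$ and $\gamma>\omega$. Let $J$ be a Kronecker matrix of width $q$, given by its factors, with $\rho(J)<1$. Let $K\ge2$ be a given bound for $qn^2$, $\|J\|_\infty$ and $\|(I-J)^{-1}\|_\infty$. Given $b$, one can compute, w.h.p., a vector $z$ with*

$$\|z-(I-J)^{-1}b\|_\infty\le\|b\|_\infty/K$$

*in $O(n^\gamma\log^cK)$ operations, where $c$ is an absolute constant.*

*Proof.* If $n$ is bounded or $K>2^n$, elimination meets the bound. Otherwise it suffices to give a cheap algorithm and to take $\delta$ small. Replace by zero all entries of the factors that are below $K^{-6}$. This decreases $(I-J)^{-1}$ and changes it by $O(K^{-3})$ in norm. Below, to *solve* a system means to do so with relative error any prescribed fixed negative power of $K$.

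For $0\le\alpha\le2K^2$ put $M_\alpha=(1+\alpha)I-J$. Call a pair of vectors $(\ell,r)$ a *scaling for $\alpha$* if all entries of $M_\alpha r$ and $M_\alpha^T\ell$ lie in $[\frac12,\frac32]$. Since $(1+\alpha)^{-1}I\le M_\alpha^{-1}\le M_0^{-1}$, the entries of a scaling lie between $K^{-O(1)}$ and $K^{O(1)}$.

*Step 1: given a scaling for $\alpha$, systems with $M_\alpha$ and $M_\alpha^T$ can be solved cheaply.* As $J^T$ is also a Kronecker matrix, it is enough to treat $T=\operatorname{diag}(\ell)M_\alpha\operatorname{diag}(r)$. This is a $Z$-matrix whose row and column sums are at least $K^{-O(1)}$.

A term $I_n\otimes A$ of $J$ contributes $n$ bipartite graphs to the off-diagonal part of $-T$. The $j$-th graph has the weights $\ell_{aj}A_{ab}r_{bj}$, where $\ell$ and $r$ are restricted to the relevant blocks. The same holds for a term $A'\otimes I_n$ after exchanging the two indices. Group the nonzero entries of $\ell$, $A$ and $r$ into dyadic intervals. This splits the graphs into $O(\log^3K)$ batches. On each resulting graph $G$ the weights are $\mu_Gg_G$, where $\mu_G>0$ is a scalar and $g_G$ is a flow of rank one with $1\le g_G\le8$. Hence

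$$
T=W-\Omega,\qquad W=\Sigma+\tfrac12\sum_G\mu_GL(g_G),\qquad \Omega=\tfrac12\sum_G\mu_G\Omega(g_G),
$$

where the diagonal matrix $\Sigma\succeq K^{-O(1)}I$ holds the averages of the row and column sums of $T$. Apply Lemma 2.8 to every batch and put

$$
\tilde W=\Sigma+4\sum_G\mu_GL(\tilde w_G),\qquad \tilde\Omega=\tfrac12\sum_G\mu_G\Omega(\tilde g_G).
$$

Then

$$
W\preceq\tilde W\preceq8\beta W,\qquad \|\tilde W^{-1/2}(\Omega-\tilde\Omega)\tilde W^{-1/2}\|_2\le\beta.\tag{2.8}
$$

The second bound follows by summing (2.3) and using the Cauchy–Schwarz inequality. The terms containing $\nu$ are absorbed by $\Sigma$ when $\nu$ is small enough.

Let $t=32\beta^3$ and $\hat T=t\tilde W-\tilde\Omega$. This is a $Z$-matrix because $|\tilde g_G|\le\tilde w_G$, and its symmetric part is at least $\Sigma$. By Theorem 2.2 it is a nonsingular $M$-matrix. It has $O(n^{2+5\delta}\log^3K)$ nonzero entries, and its norm and inverse norm are $K^{O(1)}$. So Theorem 2.3 solves systems with $\hat T$ cheaply.

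Put $Z=\tilde W^{-1/2}(W-\Omega+\tilde\Omega)\tilde W^{-1/2}$. By (2.8), $\|Z\|_2\le2\beta$ and $Z+Z^T\succeq I/(4\beta)$. We have

$$
\tilde W^{1/2}(I-\hat T^{-1}T)\tilde W^{-1/2}
=\big(tI-\tilde W^{-1/2}\tilde\Omega\tilde W^{-1/2}\big)^{-1}(tI-Z).
$$

The first factor on the right has norm at most $1/t$, since $\tilde\Omega$ is skew-symmetric. The squared norm of the product is therefore at most

$$
\|I-Z/t\|_2^2\le1-\frac1{4\beta t}+\frac{4\beta^2}{t^2}=1-\frac1{256\beta^4}.
$$

Thus the iteration $z\leftarrow z+\hat T^{-1}(b-Tz)$ solves $Tz=b$ in $O(\beta^4\log K)$ steps. Errors in the inner solves are amplified by at most $K^{O(1)}$, so Theorem 2.3 is accurate enough. A product with $T$ takes $O(1)$ matrix products of order $n$. This completes Step 1.

*Step 2: finding the scalings.* For $\alpha=2K^2$, take $\ell=r=\mathbf 1/(1+\alpha)$. Suppose that a scaling for some $\alpha$ is known. The vector $z_0=M_0^{-1}\mathbf 1$ satisfies $\mathbf 1\le z_0\le K\mathbf 1$ and $M_\alpha z_0\ge\alpha z_0$. Hence

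$$\big\|(\tfrac\alpha2M_\alpha^{-1})^i\big\|_\infty\le K2^{-i}\qquad(i\ge0).$$

It follows that $z\leftarrow M_\alpha^{-1}(\mathbf 1+\frac\alpha2z)$ solves $M_{\alpha/2}z=\mathbf 1$ in $O(\log K)$ steps, with inner errors amplified by at most $2K$. The same holds for the transposed system, with $K^2$ in place of $K$. By Step 1 we cheaply obtain a scaling for $\alpha/2$.

After $O(\log K)$ halvings we have $\alpha\le K^{-4}$. Then $\|M_0^{-1}-M_\alpha^{-1}\|_\infty\le\alpha K^2\le K^{-2}$, and one more solve with $M_\alpha$ gives the result. ∎

Terms with factors on both sides are handled by auxiliary unknowns. If $J=\begin{pmatrix}0&J_1\\J_2&0\end{pmatrix}$, then $\rho(J)^2=\rho(J_1J_2)$. When this number is less than one,

$$
(I-J)^{-1}=\begin{pmatrix}\Gamma&\Gamma J_1\\J_2\Gamma&I+J_2\Gamma J_1\end{pmatrix},\qquad\Gamma=(I-J_1J_2)^{-1}.\tag{2.9}
$$

**Corollary 2.10.** *Fix $m$ and $\gamma>\omega$. Let $D_t,E_t\ge0$ be $n\times n$ matrices such that $\mathcal A=\sum_{t=1}^mE_t^T\otimes D_t$ has $\rho(\mathcal A)<1$. Let $K>n$ be a given bound for their entries and for $\|(I-\mathcal A)^{-1}\|_\infty$. Then the equation*
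$$H-\sum_{t=1}^mD_tHE_t=C$$
*can be solved, w.h.p., with entrywise error at most $\max_{a,b}|C_{ab}|/K$ in $O(n^\gamma\log^cK)$ operations.*

*Proof.* With the additional unknowns $W_t=HE_t$, the equation has the matrix $I-J$ for a Kronecker matrix $J$ of width $m+1$. By (2.9), Theorem 2.9 applies with a fixed power of $K$. ∎

## 3. An inexact Newton's iteration

We now return to (1.1). Its Jacobian may be singular at the solution, so we apply Newton's method to a damped system. For $0<\eta\le\frac12$ put $\lambda=1-\eta$, and consider

$$
\begin{cases}
F_1^\eta(X,Y)=\lambda A_1X^2+B_1Y+\lambda C_1=0,\\
F_2^\eta(X,Y)=\lambda A_2Y^2+B_2X+\lambda C_2=0.
\end{cases}\tag{3.1}
$$

This is the equation $x=\lambda f(x)$. The Newton correction $h_i=(H_{i,1},H_{i,2})$ at $x_i=(X_i,Y_i)$ is defined by

$$
\begin{cases}
\lambda A_1(X_iH_{i,1}+H_{i,1}X_i)+B_1H_{i,2}=-F_1^\eta(X_i,Y_i),\\
\lambda A_2(Y_iH_{i,2}+H_{i,2}Y_i)+B_2H_{i,1}=-F_2^\eta(X_i,Y_i).
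\end{cases}\tag{3.2}
$$

With the unknowns in the order $(H_{i,2},H_{i,1})$, the matrix of (3.2) is

$$
M_i=\begin{pmatrix}
I_n\otimes B_1&\lambda(I_n\otimes A_1X_i+X_i^T\otimes A_1)\\
\lambda(I_n\otimes A_2Y_i+Y_i^T\otimes A_2)&I_n\otimes B_2
\end{pmatrix}.
$$

Given a tolerance $\tau$, our iteration is

$$
x_{i+1}=x_i+\max(\tilde h_i-\tau\mathbf 1,\,0),\qquad\text{where }\|\tilde h_i-h_i\|_\infty\le\tau.\tag{3.3}
$$

**Theorem 3.1.** *Let $A_j,C_j\ge0$ and let $-B_j$ be a nonsingular $M$-matrix for $j=1,2$. Suppose that some pair $u=(U,V)$ with entries in $[1/\kappa,\kappa]$, where $\kappa\ge2$, satisfies $F_1(U,V)\le0$ and $F_2(U,V)\le0$. Then (1.1) and (3.1) have minimal nonnegative solutions $s=(S_X,S_Y)$ and $s_\eta$, and $s_\eta$ increases to $s$ as $\eta\downarrow0$. For $0<\eta\le\frac12$, set*

$$x_0=0,\qquad\tau=\frac{\eta^2}{8\kappa},\qquad k=\Big\lceil\log_2\frac2{\eta^2}\Big\rceil .$$

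1. *Iteration (3.3) is well defined, every $-M_i$ is a nonsingular $M$-matrix, and $0\le x_i\le x_{i+1}\le s_\eta\le s$.*
2. *We have $s_\eta-x_k\le\eta u$ and $|f(x_k)-x_k|\le2\eta u$.*
3. *If, in addition, all entries of $S_X,S_Y$ and all row sums of $P_1,P_2$ are at least $1/\kappa$, then*
$$(1-2\kappa^8\sqrt\eta\,)\,s\le x_k\le s.$$
4. *Fix $\gamma>\omega$. Given the coefficients, $\kappa$ and $\eta$, the first $k$ steps can be carried out, w.h.p., in $O(n^\gamma\log^c(\kappa/\eta))$ operations in total, where $c$ is an absolute constant. The pair $(U,V)$ need not be known.*

*In particular, under the assumptions of (3) and for $0<\varepsilon<1$, a pair $x$ with $(1-\varepsilon)s\le x\le s$ is obtained, w.h.p., in $O(\log(\kappa/\varepsilon))$ steps and $O(n^\gamma\log^c(\kappa/\varepsilon))$ operations.*

*Proof.* Since $-B_j^{-1}\ge0$, we have $f(u)\le u$. The fixed-point iterations for $f$ and $\lambda f$, started at zero, increase. They stay below $u$ and below every nonnegative solution of the respective system. Their limits are therefore the minimal solutions, and $s_\eta\le s\le u$. As $\eta\downarrow0$, $s_\eta$ increases to a fixed point of $f$ that is at most $s$, and hence to $s$.

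Put $Q(X,Y)=(P_2Y^2,P_1X^2)$. The derivative $f'(x)$ is linear in $x$ and is nonnegative for $x\ge0$. Moreover,

$$f(x+h)=f(x)+f'(x)h+Q(h),\qquad f'(h)h=2Q(h).$$

Write $v=s_\eta$ and $d=u-v$. From $v=\lambda f(v)\le\lambda u$ we get $\eta u\le d\le u$. Also $\lambda u\ge\lambda f(u)\ge v+\lambda f'(v)d$, that is, $(I-\lambda f'(v))d\ge\eta u$. For $0\le x\le v$ and $e=v-x$, this gives

$$(I-\lambda f'(x))\,d\ge\eta u+\lambda f'(e)d>0.$$

By Theorem 2.2, $I-\lambda f'(x)$ is a nonsingular $M$-matrix. Its inverse $\Gamma\ge0$ satisfies

$$
\Gamma u\le u/\eta,\qquad\|\Gamma\|_\infty\le\kappa^2/\eta,\qquad\lambda\Gamma f'(e)d\le d.\tag{3.4}
$$

*Proof of (1) and (2).* We show by induction that

$$
0\le x_i\le v,\qquad v-x_i\le\theta_id,\qquad\text{where }\theta_i=\frac{2^{-i}}\eta+\frac\eta2.\tag{3.5}
$$

This holds for $i=0$, since $v\le u\le d/\eta$. Assume it for $i$. After ordering the unknowns as in $M_i$, the $Z$-matrix $-M_i$ is the product of $\operatorname{diag}(-I_n\otimes B_1,-I_n\otimes B_2)$ and $I-\lambda f'(x_i)$. Both factors have nonnegative inverses, so $-M_i$ is a nonsingular $M$-matrix, and $h_i=\Gamma(\lambda f(x_i)-x_i)$.

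Put $e=v-x_i$. Expanding $v=\lambda f(x_i+e)$ and using (3.4), we find

$$0\le e-h_i=\lambda\Gamma Q(e)=\tfrac\lambda2\Gamma f'(e)e\le\tfrac12\theta_id.$$

Since $\tilde h_i-\tau\mathbf 1\le h_i\le e$ and $e\ge0$, we have $x_i\le x_{i+1}\le v$. Since $\mathbf 1\le\kappa d/\eta$,

$$
v-x_{i+1}\le e-h_i+2\tau\mathbf 1\le\big(\tfrac12\theta_i+\tfrac14\eta\big)d=\theta_{i+1}d.
$$

This proves (3.5) and (1). As $\theta_k\le\eta$, we get $v-x_k\le\eta u$. The residual bound follows from

$$
f(x_k)-x_k\le f(v)-v+\eta u=\eta f(v)+\eta u\le2\eta u
$$

and

$$
x_k-f(x_k)\le f(v)-f(x_k)\le f'(v)(v-x_k)\le\eta f'(u)u=2\eta Q(u)\le2\eta u.
$$

*Proof of (3).* We need a square-root perturbation bound of the kind in [16], with a constant that does not grow with $n$. Now let $e=s-v=(E_X,E_Y)$. Then

$$
e=f(s)-f(v)+\eta f(v)=f'(s)e-Q(e)+\eta f(v).\tag{3.6}
$$

For matrices $0\le E\le S$ we have $S^2-(S-E)^2=SE+E(S-E)=ES+(S-E)E$. So the first equality in (3.6) yields

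$$E_Y\ge P_1S_XE_X,\qquad E_X\ge P_2E_YS_Y,$$

together with the two inequalities obtained by exchanging the roles of $X$ and $Y$.

Let $\mu$ be the largest entry of $e$. By symmetry, assume that it lies in column $j$ of $E_X$. All entries of $P_1S_X$ are at least $\kappa^{-2}$, so all entries in column $j$ of $E_Y$ are at least $\kappa^{-2}\mu$. The second inequality then shows that all entries of $E_X$ are at least $\kappa^{-4}\mu$. By the first inequality again, all entries of $E_Y$ are at least $\kappa^{-6}\mu$. Therefore

$$Q(e)\ge\kappa^{-13}\mu^2\mathbf 1.$$

We have shown that $\rho((1-\eta)f'(s_\eta))<1$ for every $\eta$, so $\rho(f'(s))\le1$ by continuity. Hence the strict inequality $f'(s)e>e$ fails in some component. In that component, (3.6) gives $Q(e)\le\eta f(v)\le\eta\kappa$. Thus $\mu\le\kappa^7\sqrt\eta$, and by (2),

$$s-x_k\le(\kappa^7\sqrt\eta+\kappa\eta)\mathbf 1\le2\kappa^8\sqrt\eta\;s.$$

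*Proof of (4).* The matrices $P_j,R_j$ and each residual $\lambda f(x_i)-x_i=(D_1,D_2)$ take $O(n^\gamma)$ operations. With two auxiliary matrices, (3.2) reads

$$
\begin{aligned}
H_{i,1}&=\lambda P_2W_2+D_1,&\qquad W_1&=X_iH_{i,1}+H_{i,1}X_i,\\
H_{i,2}&=\lambda P_1W_1+D_2,&\qquad W_2&=Y_iH_{i,2}+H_{i,2}Y_i.
\end{aligned}
$$

Its matrix is $I-J$, where $J$ is a Kronecker matrix of width $4$. It has the form used in (2.9), with $J_1J_2=\lambda f'(x_i)$.

The entries of $x_i$, $D_1$ and $D_2$ have modulus at most $\kappa$. From $P_1U^2\le V$ and $P_2V^2\le U$ we get $\|P_j\|_\infty\le\kappa^3$. By (2.9) and (3.4), $\rho(J)<1$, and both $\|J\|_\infty$ and $\|(I-J)^{-1}\|_\infty$ are at most $(n\kappa/\eta)^{O(1)}$. So Theorem 2.9, with $K$ a sufficiently large fixed power of $n\kappa/\eta$, provides $\tilde h_i$.

We use that theorem with an exponent between $\omega$ and $\gamma$, which absorbs the powers of $\log n$. The factor $k$ raises $c$ by one. Randomness is used only when $K\le2^n$. In that case $k=O(n)$, so all $k$ solves succeed w.h.p.

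The last assertion follows by taking $\eta=\varepsilon^2/(4\kappa^{16})$. ∎

**Remark 3.2.** If $A_j$ has no zero row, then neither has $P_j$, because $-B_j^{-1}$ is nonnegative with a positive diagonal. Part (3) therefore applies, for a suitable $\kappa$, whenever the minimal solution is positive and the $A_j$ are as in [9]. Without the assumptions of (3), parts (1), (2) and (4) still hold, but we claim no rate for the convergence $s_\eta\to s$.

## 4. Examples

The following examples are worked out exactly. The first has a singular Jacobian, and the second shows that the exponent cannot be lowered without multiplying 0–1 matrices faster.

**Example 4.1.** Let $B_1=B_2=-I_n$, and let $A_j,C_j$ be any positive matrices whose row sums all equal $1/2$. In the fixed-point iteration $x\leftarrow f(x)$ started at zero, all rows of the $i$-th iterate have the same sum $t_i$, and $t_{i+1}=(t_i^2+1)/2$. Hence $S_X$ and $S_Y$ are stochastic and $1-t_i\sim2/i$. This iteration needs at least of the order of $1/\varepsilon$ matrix products to reach relative error $\varepsilon$.

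The map $f'(s)$ sends pairs of stochastic matrices to pairs of stochastic matrices. It therefore has a nonzero fixed point, and the Jacobian at $s$ is singular. Nevertheless, Theorem 3.1 applies with $u=s$ and with $1/\kappa$ equal to the smallest entry of $C_1$ and $C_2$. It gives relative error $\varepsilon$ in $O(n^\gamma\log^c(\kappa/\varepsilon))$ operations.

**Example 4.2.** Let $T$ be a 0–1 matrix of order $n$. Put $E=\mathbf 1\mathbf 1^T$ and $\sigma=10^{-4}n^{-5}$, and take

$$
A_1=I_n+\sigma E,\quad A_2=\sigma E,\quad B_1=B_2=-I_n,\quad C_1=0,\quad C_2=T+E.
$$

For $U=3E$ and $V=10nE$ we have $A_1U^2\le V$ and $A_2V^2=E/(100n)$. So $(U,V)$ is a supersolution, and all assumptions of Theorem 3.1(3) hold with $\kappa=10^4n^4$. Moreover $0\le S_X-C_2\le E/(100n)$, which gives

$$
0\le S_Y-C_2^2=(S_X-C_2)S_X+C_2(S_X-C_2)+\sigma ES_X^2\le0.06\,E.
$$

An approximation of $S_Y$ with relative error $\varepsilon=1/(100n)$ is thus within $0.1$ of the integer matrix $C_2^2$ in every entry. It determines $T^2=C_2^2-TE-ET-nE$.

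The product of two 0–1 matrices is a block of the square of a 0–1 matrix of twice the order. So the task in Theorem 3.1 is at least as hard as multiplying 0–1 matrices over the integers, even when $A_1,A_2$ are positive and $\kappa/\varepsilon$ is polynomial in $n$.

## 5. Conclusion

Newton's step for (1.1) has $2n^2$ unknowns, but its matrix never has to be formed. Given a supersolution with entries in $[1/\kappa,\kappa]$, the randomized damped iteration (3.3) is monotone and reaches a residual of at most $2\eta(U,V)$ in $O(n^\gamma\log^c(\kappa/\eta))$ operations, for every $\gamma>\omega$. Under the lower bounds of Theorem 3.1(3), the same type of estimate holds for the entrywise relative error, including the singular case. These bounds are asymptotic and count exact arithmetic operations. We have not implemented the method or analysed its rounding errors, and we make no claim about its speed for moderate $n$.

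## References

[1] A. Ahmadinejad, A. Jambulapati, A. Saberi and A. Sidford, *Perron–Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications*, Proc. SODA, 2019.

[2] M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao and A. Sidford, *Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations*, Proc. FOCS, 2018.

[3] J. Esparza, S. Kiefer and M. Luttenberger, *Computing the least fixed point of positive polynomial systems*, SIAM J. Comput. 39 (2010); arXiv:1001.0340.

[4] K. Etessami, A. Stewart and M. Yannakakis, *Polynomial time algorithms for multi-type branching processes and stochastic context-free grammars*, Proc. STOC, 2012; arXiv:1201.2374.

[5] K. Etessami and M. Yannakakis, *Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations*, J. ACM 56 (2009).

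[6] N. J. Higham and H.-M. Kim, *Solving a quadratic matrix equation by Newton's method with exact line searches*, SIAM J. Matrix Anal. Appl. 23 (2001).

[7] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*, Cambridge University Press, 1991.

[8] A. Jambulapati, S. Sachdeva, A. Sidford, K. Tian and Y. Zhao, *Eulerian graph sparsification by effective resistance decomposition*, Proc. SODA, 2025.

[9] T. Kim, S.-H. Seo and H.-M. Kim, *On Newton's method for solving a system of nonlinear matrix equations*, East Asian Math. J. 35 (2019).

[10] I. Koutis, *Simple parallel and distributed algorithms for spectral graph sparsification*, Proc. SPAA, 2014.

[11] R. Kyng, S. Meierhans and M. Probst Gutenberg, *Derandomizing directed random walks in almost-linear time*, Proc. FOCS, 2022.

[12] G. L. Miller, R. Peng and S. C. Xu, *Parallel graph decompositions using random shifts*, Proc. SPAA, 2013.

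[13] F. Poloni, *Quadratic vector equations*, Linear Algebra Appl. 438 (2013); arXiv:1004.1500.

[14] R. Seidel, *On the all-pairs-shortest-path problem in unweighted undirected graphs*, J. Comput. System Sci. 51 (1995).

[15] V. Simoncini, *Computational methods for linear matrix equations*, SIAM Rev. 58 (2016).

[16] A. Stewart, K. Etessami and M. Yannakakis, *Upper bounds for Newton's method on monotone polynomial systems, and P-time model checking of probabilistic one-counter automata*, J. ACM 62 (2015); arXiv:1302.3741.

[17] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012).
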